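\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\INF}{\mathrm{OPT}^{\mathrm{inf}}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\rnd}{\operatorname{round}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Membership Inference Vulnerability Implied by\\ Arbitrary Model Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bentley, Gibney, Hoppenworth and Jha found the optimal membership inference attack for an attacker who knows a model's exact training and testing statistics on one partition of the data, and nothing else. We extend their theorem to any family of overlapping, real-valued, approximately reported metrics, and to much stronger competing attackers. One linear program gives a black box attack that is exactly minimax optimal for two partitions. In general it is optimal up to $4\rho/\tau$, where $\rho$ bounds the Euclidean norm of one record's contribution to the metrics and $\tau$ is the tolerance of the report. Even a white box attacker who knows the membership of every other record can guarantee at most $6\sqrt{\rho/\tau}$ more. Neither bound depends on the number of records or of metrics, and both are tight up to constants. The proof rests on a rounding theorem that obeys hard discrepancy constraints while leaving each bit nearly independent of all the others.
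\end{abstract}

A trained model is usually released together with an account of its performance. This may list accuracy overall, by class and by demographic group, along with average losses and confidence histograms. Each number computed on the training set says something about which records that set contains. A membership inference attack (MIA) tries to identify those records, so it is natural to ask how much vulnerability the numbers imply.

Bentley et al.~\cite{BGHJ} answered this when the numbers are exact and describe disjoint categories. Each category can then be attacked separately, by guessing its majority status. When categories overlap the problem no longer splits, and two tables that are useless separately can together reveal the entire training set. We determine the implied vulnerability in this general case, up to an error of optimal order.

\subsection*{Related Work}

Shokri et al.~\cite{Shokri} introduced shadow model attacks, and Yeom et al.~\cite{Yeom} showed that the generalization gap of a bounded loss yields an attack. Bentley et al.~\cite{BGHJ} treated arbitrary training proportions and partitions, and proved optimality given that information. Del Grosso et al.~\cite{DelGrosso} later gave lower bounds from the gap of a bounded, sub-Gaussian or tail-bounded loss. Each of these results uses one loss or one partition. Kulynych et al.~\cite{Kulynych} characterize vulnerability by the total variation distance between the features of members and of non-members. That requires the joint distributions of the features, which a list of overlapping metrics does not determine.

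Linear programming has been used against noisy counts since Dinur and Nissim~\cite{DN}, and Muthukrishnan and Nikolov~\cite{MN} connected such attacks to discrepancy. Our decision rule is the one Balsubramani and Freund~\cite{BF} devised for combining classifiers. They prove it minimax when the hidden labels may be fractional, so that the constraints need only hold on average. A report constrains the actual training set, and this can change the value from $1/2$ to $1$ (Theorem~\ref{thm:sharp}). Their game also has no counterpart of an attacker who knows the other records, the \emph{informed} adversary of differential privacy~\cite{DMNS,BCH}.

Our upper bounds use the recent proof of the Koml\'os conjecture by Guo, Fang and Lu~\cite{GFL}, simplified by Karingula and Lovett~\cite{KL}. Closest to our rounding theorem are the work of Smirnov and Vershynin~\cite{SV}, who balance independent signs by discarding a few terms, and that of Ercan~\cite{Ercan}, who constructs laws on balanced signings with exact means, Gaussian comparison bounds and high entropy. Correct means and high entropy do not stop an informed attacker. A uniform string of even parity lacks only one bit of entropy, yet each of its bits is determined by the rest. We borrow the noise density of~\cite{SV}, and from Eldan and Singh~\cite{ES} the idea of obtaining a partial coloring from a random linear objective.

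\subsection*{Results}

Algorithm~\ref{alg} has accuracy at least $V$, the value of an explicit linear program, on every training set consistent with the report. Let $\OPT$ be the best such guarantee of any attack, and $\INF$ the best for an informed attack. For one partition, $V$ is the formula of~\cite{BGHJ}. Theorem~\ref{thm:two} shows that $\OPT=V$ also for two partitions. Our main result, Theorems~\ref{thm:blind} and~\ref{thm:main}, is that for arbitrary metrics
\[
V\le \OPT\le V+\frac{4\rho}{\tau},
\qquad
V\le \INF\le V+6\sqrt{\frac{\rho}{\tau}} .
\]
For counts on $r$ partitions, $\rho=\sqrt r$. Thus a tolerance of $36\sqrt r/\varepsilon^2$ records makes the attack $\varepsilon$-optimal even among informed attacks, however many records and categories there are. Theorem~\ref{thm:sharp} shows that both rates in $\rho/\tau$ are tight. Theorem~\ref{thm:hard} shows that without tolerance, $\OPT$ is NP-hard to approximate for three partitions.

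The bounds on $\OPT$ follow quickly from known rounding results. The bound on $\INF$ needs Theorem~\ref{thm:hide}, which is our main technical contribution.

\section{Background}

\subsection{Attack Setting}

The attacker knows a data set $D=\{z_1,\dots,z_N\}$ of labeled records and can query the target model $M$ on each of them. The training set is encoded by $\xi\in\{0,1\}^N$, and the remaining records form the testing set.

A \emph{metric} assigns to each record a real number computed from the record and the model's output on it. Examples are the loss, the constant $1$, and the indicator that a record lies in a given category and is classified correctly. A \emph{report} gives an interval for the total of each metric over the training set. Totals over the testing set are covered too, since the attacker can compute the totals over $D$. We use the following notation.
\begin{itemize}
\item The values of the $k$ metrics on $z_i$ form a vector $a_i\in\R^k$. The matrix with these columns is $A$, and $\rho=\max_i\|a_i\|_2>0$.
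\item The report is a box $R=\{y\in\R^k:|y_j-b_j|\le e_j\text{ for all }j\}$. A vector $\xi\in\{0,1\}^N$ is \emph{consistent} if $A\xi\in R$. The true training set is consistent.
\item The report has \emph{tolerance} $\tau>0$ if $Ax^\circ+[-\tau,\tau]^k\subseteq R$ for some $x^\circ\in[0,1]^N$. This holds, for example, if the true totals are at least $\tau$ from the ends of their intervals.
\item \emph{Counts on a partition} of $D$ are the totals of the indicators of its cells.
\end{itemize}

\subsection{Assessment and Previous MIAs}

An \emph{attack} is a vector $h\in[0,1]^N$, where $h_i$ is the probability of declaring $z_i$ a member. It may depend in any way on $D$, the report and the parameters of $M$. In an \emph{informed attack}, $h_i$ may also depend on $\xi_{-i}=(\xi_j)_{j\ne i}$. The expected accuracy is
\[
\acc(h,\xi)=\frac1N\sum_{i}\bigl(h_i\xi_i+(1-h_i)(1-\xi_i)\bigr).
\]
We set $\OPT=\max_h\min_{\xi\text{ consistent}}\acc(h,\xi)$, and define $\INF$ in the same way with informed attacks. These measure the vulnerability that the report forces. A particular training algorithm may leak more, so upper bounds on them do not certify that a given model is private.

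Let $q$ be the training proportion, and let $p_0\ge p_1$ be the training and testing accuracies. Theorem~2 of~\cite{BGHJ} states that the best accuracy obtainable from these three numbers is
\begin{equation}\label{eq:old}
\max\{q,\;1-q,\;qp_0+(1-q)(1-p_1)\}.
\end{equation}
Their Categorical Bayesian Take-the-Typical Attack (CBTTA) applies the same rule inside each of several disjoint categories. In our terms, it receives exact counts on one partition, whose cells are the correctly and the incorrectly classified parts of each category.

\section{Minimax Take-the-Typical Attack (MTTA)}

Let $\varphi(s)=\max\{s,1-s\}$. This is the best accuracy on a record that is a member with probability $s$. Define
\begin{equation}\label{eq:V}
V=\min\Bigl\{\frac1N\sum_i\varphi(x_i):x\in[0,1]^N,\ Ax\in R\Bigr\}\ \ge\ \frac12 ,
\end{equation}
and let $x^*$ be a minimizer. Put $\psi(t)=\min_{0\le s\le1}(\varphi(s)-ts)=\min\{1,\frac{1-t}2,1-t\}$ and
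\[
G(\theta)=\ip{\theta}{b}-\sum_j e_j|\theta_j|+\sum_i\psi(\ip{\theta}{a_i}),\qquad \theta\in\R^k .
\]

\begin{algorithm}[ht]
\caption{Minimax Take-the-Typical Attack (MTTA)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data set $D$, query access to $M$, report $R$
\STATE compute $a_1,\dots,a_N$, with one query per record
\STATE find a maximizer $\theta$ of $G$ by linear programming
\FOR{$i=1,\dots,N$}
\STATE declare $z_i$ a member with probability $h_i=\min\{1,\max\{0,(1+\ip{\theta}{a_i})/2\}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The guarantee is the duality argument of~\cite{BF}, which we include for completeness.

\begin{lemma}\label{lem:attack}
MTTA has accuracy at least $V$ on every consistent $\xi$. Hence $V\le\OPT\le\INF$.
\end{lemma}
\begin{proof}
$G(\theta)$ is the minimum of $\sum_i\varphi(x_i)+\ip{\theta}{y-Ax}$ over $x\in[0,1]^N$ and $y\in R$. So $\max G=NV$ by linear programming duality. Let $t_i=\ip{\theta}{a_i}$. The quantity $h_i\xi_i+(1-h_i)(1-\xi_i)-t_i\xi_i$ equals $(1-t_i)/2$ if $|t_i|\le1$, is at least $1-t_i$ if $t_i>1$, and is at least $1$ if $t_i<-1$. In each case it is at least $\psi(t_i)$. Summing,
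\[
N\acc(h,\xi)\ge\ip{\theta}{A\xi}+\sum_i\psi(t_i)\ge G(\theta)=NV. \qedhere
\]
\end{proof}

For upper bounds we construct random training sets. If $\mu$ is a distribution on $\{0,1\}^N$ and $x\in[0,1]^N$, let
\[
\beta_i(\mu,x)=\E_\mu\bigl|\Pr\nolimits_\mu(\xi_i=1\mid\xi_{-i})-x_i\bigr|
=\max_{|g|\le1}\E_\mu\bigl[(\xi_i-x_i)\,g(\xi_{-i})\bigr].
\]
The second form shows that $\beta_i$ is convex and continuous in $\mu$.

\begin{lemma}\label{lem:dist}
Let $\mu$ be supported on consistent vectors. If $\mu$ has mean $x$, then $\OPT\le\frac1N\sum_i\varphi(x_i)$. For any $x\in[0,1]^N$, $\INF\le\frac1N\sum_i\bigl(\varphi(x_i)+\beta_i(\mu,x)\bigr)$.
\end{lemma}
\begin{proof}
Worst-case accuracy is at most average accuracy under $\mu$. An attack is right on $z_i$ with probability at most $\varphi(\E\xi_i)$. An informed attack is right with probability at most $\E\,\varphi(\Pr(\xi_i=1\mid\xi_{-i}))$, and $\varphi$ is $1$-Lipschitz.
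\end{proof}

\begin{theorem}\label{thm:two}
If the report consists of counts on one or two partitions, given exactly or as intervals with integer endpoints, then $\OPT=V$.
\end{theorem}
\begin{proof}
For two partitions, $A$ is the incidence matrix of a bipartite multigraph whose vertices are the cells and whose edges are the records. For one partition it is a submatrix of such a matrix. So $A$ is totally unimodular, and the polytope in~\eqref{eq:V} has integer vertices~\cite{HK}. Therefore $x^*$ is the mean of a distribution on consistent vectors. Apply Lemmas~\ref{lem:attack} and~\ref{lem:dist}.
\end{proof}

\subsection{Arbitrary Metrics -- Upper Bounds on Implied Vulnerability}

We use the following theorem of Guo, Fang and Lu~\cite{GFL}: \emph{any finitely many vectors $v_i\in\R^k$ with $\|v_i\|_2\le1$ admit signs $\varepsilon_i\in\{-1,1\}$ such that $\|\sum_i\varepsilon_iv_i\|_\infty\le3\sqrt{2\pi}<8$.} The elementary proof in~\cite{KL} gives $36$, which would change only our constants. The dyadic rounding of Lov\'asz, Spencer and Vesztergombi~\cite{LSV} has the following standard consequence, proved in Appendix~A.

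\begin{lemma}\label{lem:round}
For each $x\in[0,1]^N$ there is a random $\xi\in\{0,1\}^N$ with $\E\xi=x$ and $\|A(\xi-x)\|_\infty\le8\rho$ always. If $x$ has integer sums on the cells of a partition, then $\xi$ can be required to have the same sums, with $16\rho$ in place of $8\rho$.
\end{lemma}

Tolerance lets us make room for the rounding error.

\begin{lemma}\label{lem:shrink}
If the report has tolerance $\tau$ and $0\le\sigma\le\tau$, then $x=(1-\frac\sigma\tau)x^*+\frac\sigma\tau x^\circ$ satisfies $Ax+[-\sigma,\sigma]^k\subseteq R$ and $\frac1N\sum_i\varphi(x_i)\le V+\frac{\sigma}{2\tau}$.
\end{lemma}
\begin{proof}
The inclusion follows from convexity of $R$. Since $\varphi$ is convex and at most $1$, the average is at most $V+\frac\sigma\tau(1-V)$, and $V\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:blind}
If the report has tolerance $\tau$, then $V\le\OPT\le V+4\rho/\tau$.

Suppose that exact counts on one partition, satisfied by $x^\circ$, are added to this report. Then the enlarged report has $V\le\OPT\le V+8\rho/\tau$, where $\rho$ and $\tau$ still refer to the original metrics.
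\end{theorem}
\begin{proof}
Take $\sigma=8\rho$ in the first case and $\sigma=16\rho$ in the second. If $\sigma>\tau$, the claimed upper bound exceeds $1$. Otherwise round the point $x$ of Lemma~\ref{lem:shrink} by Lemma~\ref{lem:round}. In the second case we use the minimizer $x^*$ for the enlarged report, so that $x$ has the prescribed counts. Every outcome is consistent, and Lemma~\ref{lem:dist} applies.
\end{proof}

\subsection{Comparison of MTTA to CBTTA}

Consider exact counts on one partition, with $n_j$ members among the $N_j$ records of cell $j$. Jensen's inequality gives $V=\frac1N\sum_j\max\{n_j,N_j-n_j\}$, the accuracy of CBTTA. For the two cells ``correct'' and ``incorrect'' this is
\[
\max\{qp_0,(1-q)p_1\}+\max\{q(1-p_0),(1-q)(1-p_1)\},
\]
which equals~\eqref{eq:old} when $p_0\ge p_1$. So the optimal values in~\cite{BGHJ} are the one-partition case of Theorem~\ref{thm:two}.

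With two partitions the improvement can be as large as possible. Let $N$ be odd, let the members be the records of odd index, and report exact counts on
\[
\{1\},\{2,3\},\dots,\{N-1,N\}\qquad\text{and}\qquad\{1,2\},\dots,\{N-2,N-1\},\{N\}.
\]
Every count is $1$. On either partition CBTTA has accuracy $(N+1)/(2N)=q$, the same as always guessing ``member''. Together the counts force $x_1=1$, $x_2=0$, $x_3=1$ and so on, so MTTA has accuracy $1$. Bentley et al.\ combine partitions by assuming statistics for all intersections of cells. For $r$ partitions of $m$ cells this takes up to $m^r$ counts, while MTTA works with the $rm$ counts that were reported.

\section{Expanding Optimality to Informed Attackers}

If the size of the training set is reported exactly, an informed attacker finds the missing bit by subtraction. Some tolerance is therefore necessary. Drawing the bits $\xi_i$ independently would make knowledge of the other records useless, but then counts fluctuate on the scale $\sqrt N$. Lemma~\ref{lem:round} avoids these fluctuations but gives no control of $\beta_i$. We now obtain both properties together.

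\subsection{A Random Training Set}

The construction gives each record an independent random preference for being in or out, and follows these preferences as far as a randomly shifted constraint allows. The shift hides any one record's effect on the others.

Fix $x\in[0,1]^N$ and $L>0$, and set
\[
K=[-L,L]^k,\qquad \delta_i=\frac{\pi\|a_i\|_2}{2L},\qquad
\Omega=\{\xi\in\{0,1\}^N:\|A(\xi-x)\|_\infty\le2L+8\rho\}.
\]
Fix also weights $w_i>0$ and a number $\eta>0$, and let $W_i=(1+\eta)w_i$. Since $\{0,1\}^N$ is finite, there is $\epsilon>0$ such that increasing $2L+8\rho$ by $\epsilon$ does not change $\Omega$. Let
\[
\Psi(y)=\epsilon^{-2}\Bigl(\sum_iW_i\Bigr)\operatorname{dist}(y,K)^2 ,
\]
with Euclidean distance. This function is convex and continuously differentiable, and it vanishes on $K$.

\medskip\noindent\textbf{Shift:} Draw $Z\in K$ such that the total variation distance between $Z$ and $Z+a_i$ is at most $\delta_i$ for all $i$. Claim~1 in Appendix~A provides such a distribution.

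\medskip\noindent\textbf{Costs:} Draw $c_1,\dots,c_N$ independently of each other and of $Z$. With probability $x_i$, the cost $c_i$ is uniform on $[-W_i,-w_i]$. Otherwise it is uniform on $[w_i,W_i]$.

\medskip\noindent\textbf{Optimization:} Let $U$ minimize the convex function
\[
F(u)=\ip cu+\Psi\bigl(A(u-x)-Z\bigr)\qquad\text{over }u\in[0,1]^N .
\]
The minimizer is almost surely unique. Indeed, for fixed $Z$ the minimum value is a finite concave function of $c$, and every minimizer is a supergradient of it. Such a function is differentiable almost everywhere, and $c$ has a density.

\medskip\noindent\textbf{Rounding:} For a vector $u$ with entries in $[0,1]$, indexed by any set of records, let $I$ be its set of non-integer coordinates. Obtain $\rnd(u)$ by replacing $u_I$ with the lexicographically first $\zeta\in\{0,1\}^I$ such that $\|\sum_{j\in I}(\zeta_j-u_j)a_j\|_\infty\le8\rho$. One exists by Lemma~\ref{lem:round}. The rule ignores integer coordinates, so
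\begin{equation}\label{eq:local}
u_i\in\{0,1\}\quad\Longrightarrow\quad \rnd(u)_i=u_i\ \text{ and }\ \rnd(u)_{-i}=\rnd(u_{-i}).
\end{equation}
The output is $\xi=\rnd(U)$.

\medskip
Write $T_i=\ip{a_i}{\nabla\Psi(A(U-x)-Z)}$, so that $\partial_iF(U)=c_i+T_i$.

\begin{lemma}\label{lem:feas}
We have $\xi\in\Omega$ and $\sum_iT_i(U_i-x_i)\ge0$.
\end{lemma}
\begin{proof}
Let $y=A(U-x)-Z$. Since $-Z\in K$, we have $\Psi(-Z)=0$. So $F(U)\le F(x)$ gives $\Psi(y)\le\ip c{x-U}\le\sum_iW_i$, that is, $\operatorname{dist}(y,K)\le\epsilon$. Hence $\|A(U-x)\|_\infty\le2L+\epsilon$. Rounding adds at most $8\rho$, so $\xi\in\Omega$ by the choice of $\epsilon$. By convexity,
\[
\sum_iT_i(U_i-x_i)=\ip{\nabla\Psi(y)}{y+Z}\ge\Psi(y)-\Psi(-Z)\ge0.\qedhere
\]
\end{proof}

\subsection{Leaving One Record Out}

Let $P_i(t)=\Pr(c_i+t<0)$. This function is nonincreasing, and it equals $x_i$ for $|t|\le w_i$. The next lemma lets us treat $U_i$, up to a small error, as the outcome of comparing $c_i$ with an independent threshold.

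\begin{lemma}\label{lem:loo}
For each $i$ there is a random pair $(v^*,t^*)\in[0,1]^{N-1}\times\R$ with the following property. Let $f$ be a Borel function with $|f|\le1$. Let $X$ be a random variable with $|X|\le1$ that equals $(U_i-x_i)f(U_{-i},T_i)$ whenever $U_i\in\{0,1\}$. Then
\[
\E X\le\E\bigl[f(v^*,t^*)\,(P_i(t^*)-x_i)\bigr]+2\delta_i .
\]
\end{lemma}
\begin{proof}
Let $A_{-i}$ be $A$ without column $i$. For $s\in\{0,1\}$ put $Y_s=Z-(s-x_i)a_i$. Let $v_s$ be the lexicographically first minimizer over $[0,1]^{N-1}$ of
\[
v\mapsto\ip{c_{-i}}{v}+\Psi\bigl(A_{-i}(v-x_{-i})-Y_s\bigr),
\]
and let $t_s=\ip{a_i}{\nabla\Psi(A_{-i}(v_s-x_{-i})-Y_s)}$. Let $u^{s}$ be the point with $i$th coordinate $s$ and remaining coordinates $v_s$. It minimizes $F$ on the face $u_i=s$, and $\partial_iF(u^s)=c_i+t_s$.

The pair $(v_s,t_s)$ is a Borel function of $(c_{-i},Y_s)$, and the function is the same for both values of $s$. In particular the pair is independent of $c_i$. Since $Y_0=Y_1+a_i$ and $Z$ is independent of $c$,
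\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\bigl((c_i,v_0,t_0),\,(c_i,v_1,t_1)\bigr)\le\delta_i .
\end{equation}

Define the events $E_0=\{c_i+t_0>0\}$ and $E_1=\{c_i+t_1<0\}$. On $E_s$, the point $u^s$ satisfies the first-order optimality conditions for $F$ in every coordinate, so $U=u^s$. Conversely, if $U_i=s$, then $F(u^s)\le F(U)$, so $U=u^s$ by uniqueness. The optimality condition in coordinate $i$ then gives the weak form of the inequality defining $E_s$. Equality has probability zero, because $c_i$ has a density and is independent of $t_s$. Thus, up to null sets, $E_s=\{U_i=s\}$, and on this event $(U_{-i},T_i)=(v_s,t_s)$.

It follows from~\eqref{eq:tv} that
\[
\Pr(0<U_i<1)=1-\Pr(E_0)-\Pr(E_1)=\Pr(c_i+t_0<0)-\Pr(c_i+t_1<0)\le\delta_i .
\]
Therefore
\[
\E X\le\delta_i+(1-x_i)\,\E\bigl[f(v_1,t_1)\mathbf 1\{c_i+t_1<0\}\bigr]-x_i\,\E\bigl[f(v_0,t_0)\mathbf 1\{c_i+t_0>0\}\bigr].
\]
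Let $(v^*,t^*)$ be $(v_0,t_0)$ if $x_i\ge1/2$, and $(v_1,t_1)$ otherwise. Substitute this pair in both expectations. Only one of them changes, and by~\eqref{eq:tv} the right side changes by at most $2\delta_i\min\{x_i,1-x_i\}\le\delta_i$. Finally integrate over $c_i$, and use $(1-x_i)P_i-x_i(1-P_i)=P_i-x_i$.
\end{proof}

We apply this lemma twice. The first application bounds $\beta_i$ in terms of the threshold. The second, combined with Lemma~\ref{lem:feas}, shows that on average the thresholds have little effect.

\begin{lemma}\label{lem:weighted}
The law $\mu$ of $\xi$ satisfies $\sum_iw_i\beta_i(\mu,x)\le(4+2\eta)\sum_iw_i\delta_i$.
\end{lemma}
\begin{proof}
Let $B_i=\E|P_i(t^*)-x_i|$, where $t^*$ is given by Lemma~\ref{lem:loo} for record $i$. For $|g|\le1$, take $X=(\xi_i-x_i)g(\xi_{-i})$ and $f(v,t)=g(\rnd(v))$. The hypothesis of Lemma~\ref{lem:loo} holds by~\eqref{eq:local}. Maximizing over $g$ gives
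\begin{equation}\label{eq:beta}
\beta_i(\mu,x)\le B_i+2\delta_i .
\end{equation}

Next let $\chi_i(t)=\max\{-1,\min\{1,t/W_i\}\}$. Since $|c_i|\le W_i$, optimality forces $U_i=0$ when $T_i>W_i$, and $U_i=1$ when $T_i<-W_i$. Hence in all cases
\[
T_i(U_i-x_i)\le W_i\,\chi_i(T_i)(U_i-x_i).
\]
The difference $P_i(t)-x_i$ is zero for $|t|\le w_i$, nonpositive for $t>w_i$, and nonnegative for $t<-w_i$. So
\[
W_i\,\chi_i(t)\,(P_i(t)-x_i)\le-w_i|P_i(t)-x_i|\qquad\text{for all }t .
\]
Lemma~\ref{lem:loo} with $f(v,t)=\chi_i(t)$ and $X=\chi_i(T_i)(U_i-x_i)$ now yields
\[
\E[T_i(U_i-x_i)]\le-w_iB_i+2W_i\delta_i .
\]
By Lemma~\ref{lem:feas} the left sides have nonnegative sum. Thus $\sum_iw_iB_i\le2(1+\eta)\sum_iw_i\delta_i$. Combine this with~\eqref{eq:beta}.
\end{proof}

Because the weights were arbitrary, a single distribution works for every record.

\begin{theorem}\label{thm:hide}
Let $A$ be a real matrix whose columns $a_1,\dots,a_N$ have Euclidean norm at most $\rho$. For every $x\in[0,1]^N$ and $L>0$ there is a random $\xi\in\{0,1\}^N$ such that $\|A(\xi-x)\|_\infty\le2L+8\rho$ always, and
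\[
\E\bigl|\Pr(\xi_i=1\mid\xi_{-i})-x_i\bigr|\le\frac{2\pi\|a_i\|_2}{L}\qquad\text{for every }i .
\]
\end{theorem}
\begin{proof}
For a distribution $\mu$ on $\Omega$ and a probability vector $w$, let $H(\mu,w)=\sum_iw_i(\beta_i(\mu,x)-4\delta_i)$. This function is continuous, convex in $\mu$ and linear in $w$, and both variables range over compact simplices. Lemmas~\ref{lem:feas} and~\ref{lem:weighted}, with $\eta\to0$, give $\min_\mu H(\mu,w)\le0$ for strictly positive $w$. By continuity this holds for all $w$. The minimax theorem gives one $\mu$ with $H(\mu,w)\le0$ for all $w$. For this $\mu$, every $\beta_i(\mu,x)$ is at most $4\delta_i$.
\end{proof}

\subsection{Optimality of MTTA}

\begin{theorem}\label{thm:main}
For any number of records, any metrics, and any report with tolerance $\tau$,
\[
V\le\OPT\le\INF\le V+6\sqrt{\rho/\tau}.
\]
\end{theorem}
\begin{proof}
Only the last inequality remains. Let $\kappa=\rho/\tau$. If $\kappa\ge1/144$, the right side is at least $1$. Otherwise put $L=\sqrt{2\pi\rho\tau}$ and $\sigma=2L+8\rho$, so that $\sigma<\tau$. Take $x$ from Lemma~\ref{lem:shrink} and apply Theorem~\ref{thm:hide}. Every outcome is consistent, so Lemma~\ref{lem:dist} gives
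\[
\INF\le V+\frac{2L+8\rho}{2\tau}+\frac{2\pi\rho}{L}=V+\sqrt{8\pi\kappa}+4\kappa .
\]
Now use $4\kappa\le\sqrt\kappa/3$ and $\sqrt{8\pi}+1/3<6$.
\end{proof}

\noindent\textbf{Other Measures of Success:} One may wish to penalize false positives heavily, or to care more about some records. Give record $i$ any payoff $\ell_i(\text{guess},\text{truth})\in[0,1]$, and replace $\varphi$ by
\[
\varphi_i(s)=\max_{d\in\{0,1\}}\bigl(s\,\ell_i(d,1)+(1-s)\,\ell_i(d,0)\bigr).
\]
The average payoff is affine in each of $h$ and $x$, so by the minimax theorem a linear program again finds an attack guaranteeing $V$. Each $\varphi_i$ is convex and $1$-Lipschitz, with values in $[0,1]$. The only change in the upper bounds is that Lemma~\ref{lem:shrink} loses $\sigma/\tau$ in place of $\sigma/(2\tau)$. Hence Theorems~\ref{thm:two}, \ref{thm:blind} and~\ref{thm:main} hold for all such payoffs, with the error terms doubled.

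\medskip\noindent\textbf{Uniformly Sampled Training Sets:} Our upper bounds fix the model and draw the training set from a special distribution $\mu$. Suppose that a lookup table can give any record the metric vector of any other, as when the metrics depend only on correctness and on confidence in the true label. Draw $\xi\sim\mu$ and an independent uniform permutation $\gamma$. Give record $\gamma(i)$ the membership $\xi_i$ and the metric vector $a_i$. The training set is then uniform given its size. The conditional law of the table given the training set is a randomized training algorithm, with access to $D$, that always satisfies the report. Even an attacker who is handed $\gamma$ faces $\mu$. So the same bounds hold for the Bayes optimal attack on this algorithm.

\section{Evaluation of the Bounds}

We first show that neither rate can be improved, and that the Euclidean norm is needed.

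\begin{theorem}\label{thm:sharp}
(a) For every odd $N$ there is a report with $\rho/\tau=2/N$ for which
\[
\OPT\ge V+\frac{\rho}{4\tau}\qquad\text{and}\qquad\INF\ge V+\frac1{12}\sqrt{\frac\rho\tau}.
\]
(b) For every $N=4^m$ there is a report on $\pm1$-valued metrics with tolerance $\sqrt N/4$, $V=1/2$ and $\OPT=1$. Hence $\rho$ cannot be replaced by any constant multiple of $\max_i\|a_i\|_p$ with $p>2$.
\end{theorem}
\begin{proof}
(a) Use the single metric $a_i=1$ and $R=[N/2,3N/2]$. This report says that at least half of the records are members. We have $\rho=1$ and $V=1/2$, and $x^\circ=\mathbf 1$ gives tolerance $\tau=N/2$. Always guessing ``member'' has accuracy at least $(N+1)/(2N)=1/2+1/(4\tau)$.

For the informed attack, let $m=\lceil\sqrt N\rceil$ and $f(s)=\max\{1/2,\,1-|s|/(2m)\}$. Use $h_i=\frac12+\frac12f\bigl(\sum_{j\ne i}(2\xi_j-1)\bigr)$. A consistent $\xi$ has $S=\sum_j(2\xi_j-1)\ge1$ and has $(N+S)/2$ members. Therefore
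\[
\acc(h,\xi)-\frac12=\frac{f(S-1)-f(S+1)}4+\frac{S\,\bigl(f(S-1)+f(S+1)\bigr)}{4N}.
\]
Both terms are nonnegative. If $S\le m-1$, the first equals $1/(4m)$. If $S\ge m$, the second is at least $m/(4N)\ge1/(4m)$. Finally, $4m\le8\sqrt{2\tau}<12\sqrt\tau$.

(b) Let $J$ be the $4\times4$ matrix of ones, and let $A$ be the $m$th Kronecker power of $J-2I$. Its entries are $\pm1$, $A^{\top}A=NI$, and $A\mathbf 1=\sqrt N\,\mathbf 1$. Take $R=[\sqrt N/2,\sqrt N]^N$. The point $\frac12\mathbf 1$ gives $V=1/2$, and $x^\circ=\frac34\mathbf 1$ gives tolerance $\sqrt N/4$. If $\xi$ is consistent, then $y=A(\xi-\frac12\mathbf 1)$ lies in $[0,\sqrt N/2]^N$ and has $\|y\|_2^2=N^2/4$. So every $y_j$ equals $\sqrt N/2$. Thus $\xi=\mathbf 1$ is the only consistent vector, and $\OPT=1$. For $p>2$ we have $\|a_i\|_p/\tau=4N^{1/p-1/2}\to0$.
\end{proof}

Disjoint copies of the example in (a), each with its own metric, give the same gaps for arbitrarily many records at a fixed value of $\rho/\tau$. We next show that, unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula extends Theorem~\ref{thm:two} to three partitions.

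\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1/4$. Given exact counts on three partitions, it is NP-hard to distinguish $\OPT\ge1-\varepsilon$ from $\OPT\le1/2+\varepsilon$.
\end{theorem}
\begin{proof}
Let $\Phi$ be a 3-CNF formula and $\omega$ a new variable. Add the literal $\neg\omega$ to every clause, and split each resulting clause into two $3$-clauses with a fresh variable. Then pass to one-in-three satisfiability~\cite{Schaefer} by the standard gadget: replace each clause $l_1\vee l_2\vee l_3$ by the requirement that each of
\[
(\neg l_1,y_1,y_2),\qquad(l_2,y_2,y_3),\qquad(\neg l_3,y_3,y_4)
\]
contain exactly one true literal, where the $y_j$ are fresh. This can be met exactly when the clause is true. The resulting system always has a solution with $\omega=0$. It has one with $\omega=1$ if and only if $\Phi$ is satisfiable.

For each variable $y$, arrange records in an even cycle, labeled alternately $y$ and $\neg y$. Make the cycles long enough that every occurrence of a literal has its own record, and that the cycle of $\omega$ holds at least a $1-\varepsilon$ fraction of all records. The first two partitions are the two alternating perfect matchings of the cycles, with count $1$ on every pair. The training sets meeting these counts correspond to truth assignments, and all have size $N/2$. The third partition has one cell with count $1$ for each of the $n$ triples, and one cell with count $N/2-n$ holding all other records. Consistent vectors now correspond to solutions of the system.

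If $\Phi$ is unsatisfiable, membership on the cycle of $\omega$ is determined, so $\OPT\ge1-\varepsilon$. Otherwise, mix two solutions with different values of $\omega$ with equal probabilities. The mean is $1/2$ on that cycle, and Lemma~\ref{lem:dist} gives $\OPT\le1/2+\varepsilon$.
\end{proof}

\section{Conclusion}

The formula of Bentley et al.\ is the one-partition case of the linear program~\eqref{eq:V}. This program gives the vulnerability implied by a report exactly for two partitions, and within $4\rho/\tau$ for arbitrary metrics. Access to the model's parameters and to the membership of all other records raises the guaranteed accuracy by at most $6\sqrt{\rho/\tau}$. Both errors have the optimal order. So when the tolerance is large compared with $\rho$, a substantially stronger guarantee must use information that the report lacks, such as how the model was trained.

\section*{Appendix A}

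We prove the two known facts used above. The first is the computation in~\cite{SV}.

\medskip\noindent\textbf{Claim 1.} \emph{Let $Z$ have density $f(z)=\prod_jL^{-1}\cos^2(\pi z_j/(2L))$ on $[-L,L]^k$. Then $d_{\mathrm{TV}}(Z,Z+v)\le\pi\|v\|_2/(2L)$ for all $v\in\R^k$.}

\begin{proof}
Extended by zero, $f$ is continuously differentiable on $\R^k$. The variables $S_j=\partial_j\log f(Z)=-\frac\pi L\tan\frac{\pi Z_j}{2L}$ are independent, with mean $0$ and variance $\pi^2/L^2$. Integrating along the direction $v$ and applying Cauchy--Schwarz,
\[
\frac12\int|f(z+v)-f(z)|\,dz\le\frac12\int|\ip v{\nabla f(z)}|\,dz=\frac12\,\E\Bigl|\sum_jv_jS_j\Bigr|\le\frac{\pi\|v\|_2}{2L}.\qedhere
\]
\end{proof}

\noindent\textbf{Claim 2.} \emph{Lemma~\ref{lem:round} holds.}

\begin{proof}
First suppose that $2^mx$ is an integer vector, with $m\ge1$, and let $I$ be the set of its odd coordinates. The Koml\'os theorem gives signs $(\varepsilon_i)_{i\in I}$ with $\|\sum_{i\in I}\varepsilon_ia_i\|_\infty\le8\rho$. Set $\varepsilon_i=0$ outside $I$, and replace $x$ by $x\pm2^{-m}\varepsilon$ according to one fair coin. This keeps $x$ in $[0,1]^N$, preserves its mean, makes $2^{m-1}x$ an integer vector, and moves $Ax$ by at most $2^{-m}\cdot8\rho$ in each coordinate. Repeat until $x$ is an integer vector. The total movement is at most $8\rho$.

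If $x$ has integer sums on the cells of a partition, then each cell contains an even number of elements of $I$. Pair these elements within cells, and apply the Koml\'os theorem to the differences $a_i-a_j$ over the pairs, which have norm at most $2\rho$. The two records of a pair receive opposite signs. So the cell sums are preserved, and the total movement is at most $16\rho$.

A general $x$ is a limit of dyadic points of $[0,1]^N$. In the second case these can be taken with the same cell sums, by writing $x$ as a convex combination of $0/1$ vectors with those sums and approximating the coefficients. A subsequence of the resulting distributions converges, and its limit has mean $x$. Each point in the support of the limit lies in the supports of all late terms of the subsequence, so it satisfies the required constraints.
\end{proof}

\end{document}
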